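# The Price of Scaling in Space: Tight Bounds for Approximate Distances in Planar DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bringmann, Künnemann and Węgrzycki (STOC 2019) asked whether approximate shortest paths can avoid the factor $\log W$ caused by scaling, where $W$ is the largest weight. They removed it for undirected graphs and gave conditional evidence that directed graphs behave differently.

We prove such a difference unconditionally, for space rather than time. We count the bits needed to store $(1+\varepsilon)$-approximate distances among $k$ terminals of an $n$-vertex planar graph with real weights in $[1,W]$. Below, $\tilde O$ hides factors $\mathrm{polylog}(n/\varepsilon)$.

- Planar DAGs require $\Omega(k\cdot\min\{k,\log W/\sqrt\varepsilon\})$ bits. In particular, the factor $\log W$ in Thorup's distance labels for planar digraphs is necessary as long as $\log W\le\sqrt n$.
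- For planar DAGs, $\tilde O(k\log W/\sqrt\varepsilon)$ bits suffice. This is tight for $k\ge\log W/\sqrt\varepsilon$, and improves the dependence $1/\varepsilon$ given by Thorup's labels.
- For undirected planar graphs, $\tilde O(k/\sqrt\varepsilon+k\log\log W)$ bits suffice. This is tight for $k\ge1/\sqrt\varepsilon$.

We also determine the optimal worst-case size of the Sum-to-Max-Covering of Bringmann et al. For vectors of length $n$ it is exactly $\min\{n,\lceil1/\varepsilon\rceil\}$.

## 1 Introduction

A standard way to approximate distances is to treat each range $[2^i,2^{i+1}]$ separately and to divide it into $1/\varepsilon$ steps. This costs a factor $\log W/\varepsilon$. The factor appears in the running time of Zwick's approximation scheme for All-Pairs Shortest Paths (APSP) [Zwi02]. It also appears in the size of Thorup's distance labels for planar digraphs [Tho04].

Bringmann, Künnemann and Węgrzycki [BKW19] studied whether the $\log W$ is needed. On undirected graphs they removed it by contracting light edges, so that the work can be amortized over all scales. On directed graphs they proved that approximating APSP independently of $W$ is equivalent to computing the Min-Max Product. This suggests that the scales of a directed graph are independent problems, while those of an undirected graph are not.

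The evidence is conditional, however, and its basis has shifted. The exponent $\frac{\omega+3}2$ for Min-Max Product has been improved [Uzn26], and the APSP hypothesis has been refuted [AVW26]. Unconditional time lower bounds of the required strength are out of reach. We therefore turn to space, where they can be proved.

### 1.1 Storing Approximate Distances

Let $G$ be a weighted graph with $k$ distinguished vertices, the *terminals*. We consider two ways of storing their distances.

- **Sketches:** An $\alpha$-sketch is a bit string from which every terminal distance can be recovered within a factor $\alpha$, without access to $G$.
- **Labels:** Every vertex receives a string, and a distance must be recovered within a factor $\alpha$ from the strings of its two endpoints. Concatenating the labels of the terminals gives a sketch.

In general digraphs, reachability alone takes $\Omega(k^2)$ bits, so the rounded distance table is nearly optimal. In planar graphs, scaling gives far smaller sketches. For planar digraphs, Thorup's labels give $\tilde O(k\log W/\varepsilon)$ bits. For undirected planar graphs, $\tilde O(k/\varepsilon)$ numbers suffice [Tho04, Kle02]. To our knowledge, these were the best bounds that are near-linear in $k$, also for DAGs. We ask:

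> *How much of the overhead $\log W/\varepsilon$ is necessary, and does the answer depend on whether the edges are directed?*

### 1.2 Our Results

Unless stated otherwise, $k\ge2$, $W\ge9$ and $0<\varepsilon\le1/4$. Our first result shows that in a directed graph every scale carries its own information.

**Theorem 1.1.** *For planar DAGs with $k$ terminals and weights in $[1,W]$:*

1. *$(1+\varepsilon)$-sketches require $\Omega(k\cdot\min\{k,\log W/\sqrt\varepsilon\})$ bits.*
2. *For any $\alpha\ge2$, $\alpha$-sketches require $\Omega(k\cdot\min\{k,\log W/\log\alpha\})$ bits.*

*Both bounds hold already for graphs with $O(k^2)$ vertices and all terminals on the outer face.*

**Corollary 1.2.** *On $n$-vertex planar DAGs, labels require $\Omega(\min\{\sqrt n,\log W/\sqrt\varepsilon\})$ bits for factor $1+\varepsilon$, and $\Omega(\min\{\sqrt n,\log W/\log\alpha\})$ bits for factor $\alpha\ge2$.*

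Thus, for fixed $\varepsilon$ and $\log W\le\sqrt n$, Thorup's labels for planar digraphs are optimal up to a factor $\mathrm{polylog}\,n$. For larger $W$, any constant-factor approximation needs $\Omega(\sqrt n)$ bits per label, the same lower bound as for exact distances [GPPR04].

Theorem 1.1 also limits the contraction technique of [BKW19]. Applied to an undirected planar graph, it produces planar instances with polynomial weight ratio and $\tilde O(k)$ terminals in total (Section 6). Suppose that planar DAGs had such a reduction for some fixed $\varepsilon$, with instances of polynomial size and $\tilde O(k)$ bits of side information. Thorup's labels would then give sketches of $\tilde O(k)$ bits. For $W=2^k$ this contradicts the theorem.

One might expect that the factor $1/\sqrt\varepsilon$ can be raised to $1/\varepsilon$. Our most technical result shows that it cannot.

**Theorem 1.3.** *Planar DAGs have $(1+\varepsilon)$-sketches of $\tilde O(k\log W/\sqrt\varepsilon)$ bits, for arbitrarily placed terminals.*

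Adding contraction gives the undirected counterpart.

**Theorem 1.4.** *Undirected planar graphs have $(1+\varepsilon)$-sketches of $\tilde O(k/\sqrt\varepsilon+k\log\log W)$ bits. They require $\Omega(k\cdot\min\{k,1/\sqrt\varepsilon\}+k\log\log W)$ bits, already with $O(k^2)$ vertices.*

For $k\ge\log W/\sqrt\varepsilon$, the optimal sizes for planar DAGs and for undirected planar graphs therefore differ by a factor $\log W$, up to $\mathrm{polylog}(n/\varepsilon)$.

Our upper bounds concern total size only. We do not obtain labels or fast queries. For planar digraphs with cycles, the dependence on $\varepsilon$ remains between $1/\sqrt\varepsilon$ and $1/\varepsilon$.

Finally, we determine how far the main tool of [BKW19] can be improved. A *Sum-to-Max-Covering of size $s$* of $A,B\in[1,\infty]^n$ consists of vectors $A^{(\ell)},B^{(\ell)}\in[1,\infty]^n$ for $\ell\in[s]$, such that for all $i,j$
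$$A[i]+B[j]\le\min_{\ell\in[s]}\max\{A^{(\ell)}[i],B^{(\ell)}[j]\}\le(1+\varepsilon)(A[i]+B[j]).$$
Their construction has size $O((\frac1\varepsilon+\log n)\log\frac1\varepsilon)$.

**Theorem 1.5.** *For all $n\ge1$ and $\varepsilon>0$, the smallest size that suffices for all $A,B\in[1,\infty]^n$ is $\min\{n,\lceil1/\varepsilon\rceil\}$.*

### 1.3 Technical Overview

**Lower bound.** We build a grid in which the distance from the $i$-th source to the $j$-th sink is roughly proportional to $(1+\delta)^{i+j}$. This matrix has mixed second differences of relative size $\delta^2$. Hence all entries can be perturbed independently by a factor $1+\delta^2/4$ while the shortest paths stay in place. With $\delta=2\sqrt\varepsilon$, the range $[1,W]$ has room for $\Theta(\log W/\sqrt\varepsilon)$ rows.

**Upper bound.** Separators reduce one scale to min-plus products $\min_p(\varphi_u(p)+\psi_v(p))$, where $p$ runs along a shortest path. Planarity restricts the functions that occur.

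Call a family of functions on an integer interval *$c$-regular* if two conditions hold:

- The functions are all nonincreasing or all nondecreasing.
- For any two members $f,g$, the increments of $f-g$ change sign at most $c$ times, ignoring zeros.

**Theorem 1.6 (Min-Plus Compression).** *Fix a constant $c$ and let $m\ge1$. Let $(\varphi_u)_{u\in[k]}$ and $(\psi_v)_{v\in[k]}$ be $c$-regular families of functions $[N]\to[0,m]$, the first nonincreasing and the second nondecreasing. Then the matrix*
$$C[u,v]=\min_{p\in[N]}\big(\varphi_u(p)+\psi_v(p)\big)$$
*can be described within additive error $2$ by $O(k\sqrt m\cdot\mathrm{polylog}(2kNm))$ bits.*

Rounding each function separately takes about $km$ bits, and we will have $m=\Theta(1/\varepsilon)$. The saving comes from groups of $\sqrt m$ functions whose slopes have a common upper bound of total mass $m$. Such a group can be stored in about $m$ bits, the cost of a single function.

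In a directed graph there need not be a common bound, since different functions may be steep in different places. We therefore cut $[N]$ into windows in which only $\sqrt m$ functions are steep. Pairs of steep functions are handled by a table. When paired with a function that is not steep, a steep function can be flattened without changing the minimum.

### 1.4 Further Related Work

**Lower bounds.** Encoding a matrix in a weighted grid goes back to Gavoille, Peleg, Pérennes and Raz [GPPR04]; see also [AD16]. Our undirected lower bound is essentially their bound for exact distances, read at precision $\varepsilon$. The new part of Theorem 1.1 is that one directed grid stores this much information at all scales simultaneously.

Exponentially growing weights are used in the reduction from Min-Max Product in [BKW19], and in lower bounds for reweighting [BBW24] and for preservers and hopsets [HXX25]. A dependence on $\log W$ is known to be necessary for fault-tolerant single-source structures in general digraphs [BCHR20].

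**Upper bounds.** Abboud, Gawrychowski, Mozes and Weimann [AGMW18] gave near-optimal exact sketches for unweighted undirected planar graphs. Restrictions on the distances to a face are studied in [LP19, FMW26], and Lemma 4.2 is a noncrossing argument of that kind.

Two recent preprints give near-optimal exact labels for unweighted planar graphs [Lab27a, Lab27b]. The first reduces the cost of a separator path with $w$ edges to $\tilde O(\sqrt w)$, and is the closest precedent for our square root. We allow real weights, paths with arbitrarily many edges, and one-way separators along which distances can jump. On the other hand, we obtain sketches rather than labels.

### 1.5 Organization

Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 derives Theorem 1.3 from Min-Plus Compression, which is proved in Section 5. Section 6 treats undirected graphs, and Section 7 treats Sum-to-Max-Covering.

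## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The distance from $u$ to $v$ is $d(u,v)$, which is $\infty$ if there is no path.

A sketching scheme maps each graph of a class to a string whose length depends only on $n,k,W,\alpha$. The decoder knows these parameters. Given the string and two terminals $u,v\in[k]$, it outputs a value in $[d(u,v),\alpha\,d(u,v)]$. Running times are unrestricted.

For graphs, $\tilde O$ hides $\mathrm{polylog}(n/\varepsilon)$ and no function of $W$. In Section 5 it hides $\mathrm{polylog}(2kNm)$.

Let $f$ be a monotone function on an integer interval $J$. Its *slope* is $f'(p)=|f(p+1)-f(p)|$, defined when $p,p+1\in J$. Its *variation* on $J$ is the sum of these slopes. To *describe $f$ within $\eta$* means to specify a function that differs from $f$ by at most $\eta$ at every point.

## 3 Lower Bounds

### 3.1 The Grid

Let $w:[r]\times[r]\to[1,\infty)$. The planar DAG $G_w$ has the vertices $(i,j)$ with $1\le i\le r$ and $0\le j\le r$. It has horizontal edges $(i,j-1)\to(i,j)$ of weight $w(i,j)$ and vertical edges $(i,j)\to(i+1,j)$ of weight 1. Its $2r$ terminals are $u_i=(i,0)$ and $v_j=(r,j)$ for $i,j\in[r]$. They lie on the outer face.

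**Lemma 3.1.** *If $w(i,j)$ is nondecreasing in $i$, then*
$$d(u_i,v_j)=r-i+\sum_{\ell\le j}w(i,\ell).$$
*If moreover $w(i+1,j)-w(i,j)\le2/r$ for all $i<r$ and all $j$, the formula also holds when directions are ignored.*

*Proof.* Following row $i$ and then column $j$ gives a path of the stated length.

Consider any path from $u_i$ to $v_j$, and let $i-t$ be the smallest row it visits. It uses at least $r-i+2t$ vertical edges. For every $\ell\le j$ it uses an edge between columns $\ell-1$ and $\ell$, of weight at least $w(i-t,\ell)$.

In the directed case $t=0$, and we are done. In the undirected case $w(i-t,\ell)\ge w(i,\ell)-2t/r$. The horizontal edges thus save at most $2t$, which is spent on the additional vertical edges. ∎

### 3.2 Encoding a Matrix

**Lemma 3.2.** *For every $x\in\{0,1\}^{r\times r}$ there is a grid $G_w$ with weights in $[1,3e^{5r\sqrt\varepsilon}]$ such that any $(1+\varepsilon)$-approximation of $d(u_i,v_j)$ determines $x_{ij}$. If $r\le1/(8\sqrt\varepsilon)$, this remains true when directions are ignored.*

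*Proof.* Set $\delta=2\sqrt\varepsilon$, $\lambda=1+\delta$ and $K=\max\{r,2/\delta\}$. Note that $\lambda\le2$ and $\varepsilon\le\delta/4$. With $x_{i0}=0$, define
$$F(i,j)=K(1+\varepsilon x_{ij})\lambda^{i+j},\qquad w(i,j)=F(i,j)-F(i,j-1).$$
Then
$$\delta-\varepsilon\ \le\ \frac{w(i,j)}{K\lambda^{i+j-1}}\ \le\ \delta+\lambda\varepsilon.\tag{1}$$

*Range.* By (1) we have $w(i,j)\ge\frac34K\delta\ge1$ and
$$w(i,j)\le\tfrac32K\delta\lambda^{2r}\le\tfrac32(2+\delta r)e^{2\delta r}\le3e^{5\delta r/2}=3e^{5r\sqrt\varepsilon}.$$

*Monotonicity.* We have $\lambda(\delta-\varepsilon)-(\delta+\lambda\varepsilon)=\delta^2-2\lambda\varepsilon\ge0$. So (1) gives $w(i+1,j)\ge w(i,j)$.

*Decoding.* By Lemma 3.1,
$$d(u_i,v_j)=d_{ij}+\varepsilon x_{ij}K\lambda^{i+j},\qquad\text{where}\quad d_{ij}=K\lambda^{i+j}-K\lambda^i+r-i.$$
The number $d_{ij}$ does not depend on $x$. Since $K\ge r$, we have $d_{ij}<K\lambda^{i+j}$. Hence a $(1+\varepsilon)$-approximation exceeds $(1+\varepsilon)d_{ij}$ exactly when $x_{ij}=1$.

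*Undirected case.* Here $\delta r\le1/4$ and $K=2/\delta$. By (1),
$$w(i+1,j)-w(i,j)\le K\lambda^{2r}(\delta^2+\lambda^2\varepsilon+\varepsilon)\le\frac2\delta\cdot e^{1/2}\cdot\frac94\delta^2<8\delta\le\frac2r.$$
So the second part of Lemma 3.1 applies. ∎

**Lemma 3.3.** *Let $\alpha\ge2$. For every $x\in\{0,1\}^{r\times r}$ there is a grid $G_w$ with weights in $[1,(4\alpha)^{6r}]$ such that any $\alpha$-approximation of $d(u_i,v_j)$ determines $x_{ij}$.*

*Proof.* Let $\beta=4\alpha$ and $w(i,j)=r\beta^{2(i+j)+x_{ij}}\le\beta^{6r}$. Increasing $i$ or $j$ by one multiplies $w$ by at least $\beta\ge8$. Lemma 3.1 thus gives $w(i,j)\le d(u_i,v_j)\le2w(i,j)$. Since $2\alpha<\beta$, an $\alpha$-approximation is at least $r\beta^{2(i+j)+1}$ exactly when $x_{ij}=1$. ∎

### 3.3 Proofs of the Lower Bounds

*Proof of Theorem 1.1.* For the first part, let $R=\ln W/(10\sqrt\varepsilon)$. For $r\le R$, the weights in Lemma 3.2 are at most $3\sqrt W\le W$. For the second part, let $R=\log W/(6\log(4\alpha))$ and use Lemma 3.3.

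Suppose that $R\ge1$, and set $r=\lfloor\min\{k/2,R\}\rfloor$. Place $\lfloor k/(2r)\rfloor$ grids side by side, each with its own matrix, and leave the remaining terminals isolated. A sketch determines all these matrices. So it has at least $\lfloor k/(2r)\rfloor r^2\ge kr/4$ bits.

If $R<1$, we only need a bound of $\Omega(k)$. It follows from $\lfloor k/2\rfloor$ disjoint edges, each of which may be present or absent. ∎

*Proof of Corollary 1.2.* Use one grid, with the largest $r\le R$ such that $r(r+1)\le n$. The $2r$ terminal labels determine $r^2$ bits, so labels need $\Omega(r)$ bits. If no such $r\ge1$ exists, the claimed bound is trivial. ∎

*Proof of the lower bound in Theorem 1.4.* Repeat the proof of Theorem 1.1 with undirected grids and $R=1/(8\sqrt\varepsilon)$. The weights are at most $3e^{5/8}<9$. This gives the first term. For the second term, take $\lfloor k/2\rfloor$ disjoint edges whose weights are arbitrary powers of two in $[1,W]$. A sketch determines all these weights. ∎

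## 4 Sketches for Planar DAGs

We reduce one scale to Min-Plus Compression. The reduction also works for undirected graphs, which we need in Section 6.

### 4.1 Separator Paths

The following decomposition is due to Thorup. We include a proof of the form that we use.

**Lemma 4.1 (cf. [Tho04]).** *Let $G$ be a directed or undirected planar graph and let $D>0$. There is a family of pairs $(H,Q)$, where $H$ is a subgraph of $G$ and $Q$ is a path in $H$, such that:*

1. *$Q$ is a shortest path of $G$ and has length at most $D$.*
2. *Every vertex lies in $H$ for $O(\log n)$ pairs.*
3. *For every path $P$ of length at most $D$ there is a pair such that $P\subseteq H$ and $P$ meets $Q$.*

*Proof.* Delete the edges of weight above $D$, and treat each weakly connected component separately. Let $V_0$ consist of an arbitrary root. For odd $i$, let $V_i$ be the set of vertices within distance $D$ *from* $V_{i-1}$. For even $i>0$, let it be the set of vertices within distance $D$ *to* $V_{i-1}$. These sets exhaust the component. Put $V_{-1}=\emptyset$ and call $V_i\setminus V_{i-1}$ layer $i$.

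For $i\ge1$, connect layer $i$ to $V_{i-1}$ by a shortest-path forest in the corresponding direction. This yields a rooted spanning tree. The part of a root path inside one layer is a directed shortest path of length at most $D$.

Let $P$ have length at most $D$, and let $x$ be a vertex of $P$ in its lowest layer $i$. Every vertex of $P$ is within distance $D$ from or to $x$. So $P$ lies in $V_{i+2}\setminus V_{i-1}$.

For each $i$, we decompose this set recursively, starting from $S=V_{i-1}$. Throughout, $S$ is empty or a subtree containing the root. Let $K$ be a weakly connected component of $G[V_{i+2}\setminus S]$. Contracting $S$ in $G[K\cup S]$ gives a planar graph that inherits a rooted spanning tree. By the fundamental-cycle lemma of Lipton and Tarjan [LT79], this tree has two root paths whose removal splits $K$ into components of size at most $\frac23|K|$.

Inside $K$, the two root paths consist of at most six shortest paths $Q$, one per root path and layer. We output $(G[K],Q)$ for each of them, add them to $S$, and recurse on the remaining components of $K$.

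The recursion has depth $O(\log n)$, and each vertex takes part for three values of $i$. This proves (2). For (3), take the last set $K$ in the recursion that contains all of $P$. ∎

### 4.2 Distances to One Side of a Path

Fix a pair $(H,Q)$ with $Q=(q_1,\dots,q_N)$, and fix a plane drawing of $H$. An edge with exactly one endpoint on $Q$ attaches to $Q$ from the left or from the right. At $q_1$ and $q_N$ we count all such edges as left.

For a side $\sigma$, let $H^\sigma$ consist of $H-V(Q)$, the path $Q$, and the edges attaching from side $\sigma$. Let $d_\sigma$ be the distance in $H^\sigma$. Along the other side of $Q$ there is a closed disk that has $Q$ on its boundary and is otherwise disjoint from $H^\sigma$. Hence the Jordan curve theorem gives the following, with directions ignored.

> (∗) If $i_1<i_2<i_3<i_4$, then any path of $H^\sigma$ joining $q_{i_1}$ and $q_{i_3}$ shares a vertex with any path joining $q_{i_2}$ and $q_{i_4}$.

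Let $\pi_i\in[0,D]$ be the length of $Q$ from $q_1$ to $q_i$. For vertices $u,v$ of $H$, define functions $[N]\to[0,4D]$ by
$$\varphi^\sigma_u(i)=\min\{4D,\ d_\sigma(u,q_i)+D-\pi_i\},\qquad\psi^\sigma_v(i)=\min\{4D,\ d_\sigma(q_i,v)+\pi_i\}.$$

**Lemma 4.2.** *For each side $\sigma$, the functions $\varphi^\sigma_u$ are nonincreasing, the functions $\psi^\sigma_v$ are nondecreasing, and both families are $4$-regular.*

*Proof.* We treat $\varphi$. The claim for $\psi$ follows by reversing all edges. Monotonicity holds because $d_\sigma(u,q_{i+1})\le d_\sigma(u,q_i)+\pi_{i+1}-\pi_i$.

Fix $u,u'$. Let $\Delta(i)=d_\sigma(u,q_i)-d_\sigma(u',q_i)$ on the suffix of $[N]$ where both distances are finite. We show that the increments of $\Delta$ change sign at most twice.

Suppose not. After possibly exchanging $u$ and $u'$, the sequence $\Delta$ has a subsequence $x_0<x_1>x_2<x_3>x_4$.

- If $x_0<x_3$, then $\max\{x_0,x_2\}<\min\{x_1,x_3\}$.
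- Otherwise $x_4<x_3\le x_0<x_1$, so $\max\{x_2,x_4\}<\min\{x_1,x_3\}$.

In both cases there are four indices at which $\Delta$ lies alternately on the two sides of some number $\theta$. Consider the disjoint sets
$$X=\{z:d_\sigma(u,z)<d_\sigma(u',z)+\theta\},\qquad Y=\{z:d_\sigma(u',z)+\theta<d_\sigma(u,z)\}.$$
If $z\in X$ and $y$ lies on a shortest path from $u$ to $z$, then
$$d_\sigma(u,y)=d_\sigma(u,z)-d_\sigma(y,z)<d_\sigma(u',z)+\theta-d_\sigma(y,z)\le d_\sigma(u',y)+\theta.$$
So $y\in X$, and $X$ is weakly connected. The same holds for $Y$. The two sets alternate on four vertices of $Q$, which contradicts (∗).

It remains to account for the cap $4D$. On some prefix of $[N]$, one of $\varphi^\sigma_u,\varphi^\sigma_{u'}$ equals $4D$, so their difference is monotone there. On the rest of $[N]$ the difference equals $\Delta$. A single increment joins the two parts, so there are at most four sign changes. ∎

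### 4.3 Proof of Theorem 1.3

**Lemma 4.3 (One Scale).** *Let $G$ be a planar DAG or an undirected planar graph with $k$ terminals. Let $D>0$ and $0<\eta\le1$. Given $D$ and $\eta$, a string of $O(\frac k{\sqrt\eta}\,\mathrm{polylog}\frac n\eta)$ bits determines values $\hat d_D(u,v)$ for all terminals $u,v$ such that:*

1. *$\hat d_D(u,v)\ge d(u,v)$.*
2. *If $d(u,v)\le D$, then $\hat d_D(u,v)\le d(u,v)+\eta D$.*

*Proof.* For every pair $(H,Q)$ of Lemma 4.1 that contains a terminal, store the list of terminals in $H$. For each of the four choices of sides $\sigma,\tau$, apply Theorem 1.6 to the functions $\varphi^\sigma_u$ and $\psi^\tau_v$ of these terminals. We measure values in units of $\eta D/4$, so $m=16/\eta$. The size bound follows from Lemma 4.1(2).

Adding two units to the decoded entries gives a matrix $\hat C$ with $C\le\hat C\le C+\eta D$. If $\hat C[u,v]\le3D$, we call $\hat C[u,v]-D$ a *candidate* for $(u,v)$. Let $\hat d_D(u,v)$ be the smallest candidate, or $\infty$ if there is none.

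For a candidate we have $C[u,v]<4D$, so neither function is capped at the minimizing index $i$. Thus $C[u,v]-D=d_\sigma(u,q_i)+d_\tau(q_i,v)\ge d(u,v)$. This proves (1).

For (2), take a shortest path $P$ from $u$ to $v$ and the pair $(H,Q)$ of Lemma 4.1(3). Let $q_a$ and $q_b$ be the first and last vertex of $P$ on $Q$. In a DAG we have $a\le b$, and in an undirected graph $Q$ can be traversed both ways. Since $Q$ is a shortest path, we may assume that $P$ follows $Q$ from $q_a$ to $q_b$.

Now the part of $P$ up to $q_a$ lies in some $H^\sigma$, and the part from $q_a$ onward lies in some $H^\tau$. For these sides, $C[u,v]\le d(u,v)+D\le2D$. So there is a candidate of value at most $d(u,v)+\eta D$. ∎

*Proof of Theorem 1.3.* Apply Lemma 4.3 with $\eta=\varepsilon/2$ for $D=1,2,4,\dots,2^{\lceil\log(nW)\rceil}$. For $u\ne v$, output $\min_D\hat d_D(u,v)$, which is at least $d(u,v)$. If the distance is finite, some scale satisfies $d(u,v)\le D<2d(u,v)$, and its value is at most $(1+\varepsilon)d(u,v)$. The total size is $\tilde O(k\log(nW)/\sqrt\varepsilon)=\tilde O(k\log W/\sqrt\varepsilon)$. ∎

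## 5 Min-Plus Compression

We now prove Theorem 1.6. In this section, *regular* means $c$-regular for some constant $c$. Every family has at most $k$ members, which map a subinterval of $[N]$ to $[0,m]$.

We start with an observation. For each $p$, order the members of a $c$-regular family by their slope at $p$, breaking ties according to the order at $p-1$. Ties at the first position are broken arbitrarily. Call the result the *slope order* at $p$.

Two members swap only when a strict inequality between their slopes forces it. Consecutive swaps are forced by opposite inequalities. Hence **every pair swaps at most $c+1$ times.**

### 5.1 Functions with a Common Slope Bound

**Lemma 5.1.** *Consider a regular family of $g$ functions whose slopes at $p$ are all at most $b(p)$, where $\sum_pb(p)\le A$. All its members can be described within $1$ by $\tilde O(g^2+A)$ bits in total.*

*Proof.* By symmetry, assume that the functions are nondecreasing. For $i\in[g]$, let $\Lambda_i$ be the function that starts at 0 and whose increment at each $p$ is the $i$-th smallest slope at $p$. Let $\Lambda_0=0$. Then $\Lambda_i-\Lambda_j$ is nondecreasing for $i>j$, and $\Lambda_g\le\min\{A,gm\}$.

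We first describe the $\Lambda_i$. Let $L=\lfloor\log g\rfloor+1$. For $i\in[g]$, let $2^\nu$ be the largest power of two dividing $i$. Store $\Lambda_i-\Lambda_{i-2^\nu}$ by rounding it down to multiples of $1/(2L)$ and listing the places where the rounded value changes, with the new values. A difference of variation $a$ takes $\tilde O(1+a)$ bits.

For fixed $\nu$, the index ranges $(i-2^\nu,i]$ are disjoint, so the variations add up to at most $A$. The total is thus $\tilde O(g+A)$ bits. Each $\Lambda_i$ is a sum of at most $L$ stored differences, so it is known within $1/2$.

A member $f$ changes its rank in the slope order $O(g)$ times. On a maximal stretch where its rank is $i$, the function $f-\Lambda_i$ is constant. We store the endpoints of the stretch, the rank $i$, and the constant within $1/2$. Over all members this takes $\tilde O(g^2)$ bits. ∎

### 5.2 Windows

A *$t$-partition* for a family is a partition of $[N]$ into intervals, called *windows*. Each window $J$ has a *guard* $e_J$, which is a member of the family or the zero function. It also has a set of at most $t$ *active* members. We require that every inactive member $f$ satisfies $f'\le e_J'$ on $J$.

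Let $A_J$ be the variation of $e_J$ on $J$, and call $\sum_JA_J$ the *mass* of the partition. If we subdivide a window, its parts inherit the guard and the active set. This does not increase the mass.

The next lemma uses the standard sampling argument behind shallow cuttings [CS89, Mat92].

**Lemma 5.2.** *For $1\le t\le k$, a regular family of $k$ functions on $[N]$ has a $t$-partition with $\tilde O(k/t)$ windows and mass $\tilde O(km/t)$.*

*Proof.* Assume $N\ge2$. Sample each member independently with probability $\rho=\min\{1,\ln(4(k+1)N^2)/t\}$.

Say that $f$ *conflicts* with a pair $(e,J)$ of a possible guard and an interval if $f'>e'$ somewhere on $J$. There are at most $(k+1)N^2$ pairs. By a union bound, with probability at least $3/4$ every pair with more than $t$ conflicting members has a sampled one. By Markov's inequality, the sample has size at most $2\rho k$ with probability at least $1/2$. Fix a sample $R$ with both properties.

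The family $R\cup\{0\}$ is regular. For each $p\in[N-1]$, write down its top member in the slope order. Any two symbols alternate only $O(1)$ times in this sequence. After merging equal neighbors, it is therefore a Davenport–Schinzel sequence of constant order. Such a sequence on $r$ symbols has length $O(r\log(2r))$ [SA95]. Hence there are $\tilde O(k/t)$ blocks of equal symbols.

Take these blocks as windows, adding $N$ to the last one. The guard of a window is its symbol, and the active members are the conflicting ones. No sampled member conflicts, so at most $t$ members are active. Every member has variation at most $m$ on $[N]$, so the mass is at most $m|R|=\tilde O(km/t)$. ∎

From now on, let $h=\lceil\sqrt m\,\rceil$.

**Lemma 5.3.** *For $k>h$, a regular family of $k$ functions on $[N]$ has an $h$-partition with $\tilde O(k/h)$ windows and mass $\tilde O(kh)$ that has the following property. A string of $\tilde O(kh)$ bits specifies the windows and the active sets, and describes every member within $1$ on every window where it is inactive.*

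*Proof.* Let $t_j=2^jh$, and let $L$ be minimal with $t_L\ge k$. Let $\mathcal J_L$ consist of the single window $[N]$, with all members active. For $j=L-1,\dots,0$, obtain $\mathcal J_j$ by applying Lemma 5.2 with $t=t_j$ and subdividing at the boundaries of $\mathcal J_{j+1}$.

The numbers of windows form a geometric series. So for $j<L$, the partition $\mathcal J_j$ has $\tilde O(k/t_j)$ windows and mass $\tilde O(km/t_j)$. All windows and active sets can thus be stored in $\tilde O(k)$ bits. The partition claimed in the lemma is $\mathcal J_0$.

Let $J\in\mathcal J_j$ with $j<L$. Consider the members that are inactive on $J$ but active on its parent window in $\mathcal J_{j+1}$. There are at most $2t_j$ of them, and on $J$ their slopes are bounded by $e_J'$. Split them into $O(t_j/h)$ groups of size at most $h$, and store each group on $J$ by Lemma 5.1. Level $j$ then costs
$$\tilde O\Big(\frac{t_j}h\sum_{J\in\mathcal J_j}(h^2+A_J)\Big)=\tilde O\Big(kh+\frac{km}h\Big)=\tilde O(kh)$$
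bits, and there are $O(\log k)$ levels.

Suppose that $f$ is inactive on a window of $\mathcal J_0$. Since $f$ is active at level $L$, the chain of ancestors contains a window on which $f$ is inactive and on whose parent it is active. On that window, $f$ was stored. ∎

### 5.3 Flattening

Let $e$ be nondecreasing on a window $J$. The *flattening* of a nonincreasing function $\varphi$ by $e$ is
$$\tilde\varphi(p)=\min_{q\in J,\ q\ge p}\big(\varphi(q)+e(q)-e(p)\big),\qquad p\in J.$$

**Lemma 5.4.**

1. *The function $\tilde\varphi$ is nonincreasing, takes values in $[0,m]$, and satisfies $\tilde\varphi'\le e'$.*
2. *If $\psi$ is nondecreasing and $\psi'\le e'$ on $J$, then $\min_J(\tilde\varphi+\psi)=\min_J(\varphi+\psi)$.*
3. *Flattening all members of a $c$-regular family by the same $e$ gives a $6(c+1)$-regular family.*

*Proof.* (1) Clearly $0\le\tilde\varphi\le\varphi$. Moreover, $\tilde\varphi(p)=\min\{\varphi(p),\tilde\varphi(p+1)+e'(p)\}$. Since $\varphi(p)\ge\varphi(p+1)\ge\tilde\varphi(p+1)$, this value lies between $\tilde\varphi(p+1)$ and $\tilde\varphi(p+1)+e'(p)$.

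(2) One inequality follows from $\tilde\varphi\le\varphi$. For the other, note that for $q\ge p$,
$$\varphi(q)+e(q)-e(p)+\psi(p)\ge\varphi(q)+\psi(q).$$

(3) Take two members $\varphi_1,\varphi_2$, and let $f=\varphi_1+e$ and $g=\varphi_2+e$. Let $F$ and $G$ be their suffix minima on $J$. Then $F-G=\tilde\varphi_1-\tilde\varphi_2$.

Partition $J$ into at most $c+1$ intervals on which $f-g$ is monotone. Let $I$ be one of them. By symmetry, assume that $f-g$ is nondecreasing on $I$. Let $F_I,G_I$ be the suffix minima taken within $I$ only.

For any reals, $\min\{a_1,a_2\}-\min\{b_1,b_2\}$ lies between $a_1-b_1$ and $a_2-b_2$. So $(F_I-G_I)(p)$ lies between $(f-g)(p)$ and $(F_I-G_I)(p+1)$. Induction from the right end of $I$ now gives
$$(f-g)(p)\le(F_I-G_I)(p)\le(F_I-G_I)(p+1).$$
Thus $F_I-G_I$ is nondecreasing.

On $I$ we have $F=\min\{F_I,y\}$ and $G=\min\{G_I,z\}$ for constants $y,z$, which may be infinite. Both $F_I$ and $G_I$ are nondecreasing. So $I$ splits into at most three intervals, on each of which $F-G$ equals one of
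$$F_I-G_I,\qquad y-G_I,\qquad F_I-z,\qquad y-z.$$
All four are monotone. Hence $J$ splits into at most $3(c+1)$ intervals on which $F-G$ is monotone. Each boundary between them causes at most two sign changes. ∎

Reversing $J$ gives the corresponding operation that flattens a nondecreasing function by a nonincreasing one.

### 5.4 Proof of Min-Plus Compression

*Proof of Theorem 1.6.* If $k\le h$, store the rounded matrix $C$.

Otherwise, apply Lemma 5.3 to both families and store the two strings. Take the common refinement of the two partitions, which has $\tilde O(k/h)$ windows. Each window $J$ inherits an active set $U_J$ and a guard from the $\varphi$-family, and an active set $V_J$ and a guard from the $\psi$-family. For each $J$, we also store:

- **(a)** the value $\min_J(\varphi_u+\psi_v)$, rounded to an integer, for all $u\in U_J$ and $v\in V_J$;
- **(b)** the flattenings $\tilde\varphi_u$ by the $\psi$-guard, for $u\in U_J$;
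- **(c)** the flattenings $\tilde\psi_v$ by the $\varphi$-guard, for $v\in V_J$.

Item (a) takes $\tilde O(h^2)$ bits. By Lemma 5.4(1) and (3), Lemma 5.1 applies to (b) and (c). It describes them within 1 using $\tilde O(h^2+A)$ bits, where $A$ is the variation of the respective guard on $J$. Both partitions have mass $\tilde O(kh)$, so the total size is
$$\tilde O\Big(\frac kh\cdot h^2+kh\Big)=\tilde O(k\sqrt m).$$

Given $u$ and $v$, the decoder estimates $\min_J(\varphi_u+\psi_v)$ for every window as follows.

| | $v\in V_J$ | $v\notin V_J$ |
|---|---|---|
| $u\in U_J$ | the stored value | $\min_J(\tilde\varphi_u+\psi_v)$ |
| $u\notin U_J$ | $\min_J(\varphi_u+\tilde\psi_v)$ | $\min_J(\varphi_u+\psi_v)$ |

The slopes of an inactive function are bounded by those of its guard. By Lemma 5.4(2), flattening therefore does not change the minimum. Every function in the table is known within 1, so each estimate has error at most 2. The minimum over all windows is within 2 of $C[u,v]$. ∎

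## 6 Sketches for Undirected Planar Graphs

We combine Lemma 4.3 with contraction of light edges. This follows [BKW19], where the idea is traced to earlier work on parallel algorithms [KS92, Coh97].

*Proof of the upper bound in Theorem 1.4.* For $x>0$, partition the terminals according to connectivity by edges of weight at most $x$. Call the parts *$x$-classes*, and let $\kappa(x)$ be their number. Set $\gamma=\varepsilon/(8n)$.

For $D=1,2,4,\dots,2^{\lceil\log(nW)\rceil}$, obtain the planar graph $G_D$ by deleting the edges of weight above $D$ and contracting those of weight at most $\gamma D$. Each $\gamma D$-class becomes one vertex. We make it a terminal of $G_D$ if its $D$-class contains another $\gamma D$-class. Let $k_D$ be the number of these terminals.

For every $D$ with $k_D>0$, we store $\log D$, the names of these terminals, and the string of Lemma 4.3 for $G_D$ with $\eta=\varepsilon/4$. A class is named by its smallest member. We also store the merges of classes since the previous stored scale, so that the decoder can find the class of any terminal.

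For $u\ne v$, the decoder considers the stored scales at which $u$ and $v$ belong to distinct terminals of $G_D$. It outputs the minimum of $\hat d_D+\varepsilon D/8$ over these scales, or $\infty$ if there are none.

**Correctness.** A simple path in $G_D$ lifts to a simple path in $G$ by adding fewer than $n$ contracted edges. Their total weight is at most $n\gamma D=\varepsilon D/8$. So the output is at least $d(u,v)$.

If the distance is finite, take $D$ with $d(u,v)\le D<2d(u,v)$. Then $u$ and $v$ lie in the same $D$-class. They lie in different $\gamma D$-classes, since otherwise $d(u,v)\le\varepsilon D/8<D/2$. So the decoder considers this scale. Their distance in $G_D$ is at most $d(u,v)\le D$, and the output is at most
$$d(u,v)+\varepsilon D/4+\varepsilon D/8\le(1+\varepsilon)\,d(u,v).$$

**Size.** We have $k_D\le2(\kappa(\gamma D)-\kappa(D))$. The function $\kappa$ drops by at most $k-1$ in total, and each drop is counted for $O(\log\frac1\gamma)$ scales. Hence $\sum_Dk_D=O(k\log\frac n\varepsilon)$.

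The names and the strings of Lemma 4.3 therefore take $\tilde O(k/\sqrt\varepsilon)$ bits. There are $\tilde O(k)$ stored scales, and each value $\log D$ takes $O(\log\log(nW))$ bits. The at most $k-1$ merges take $\tilde O(k)$ bits. ∎

## 7 Optimal Sum-to-Max-Covering

The upper bound discretizes the elementary identity $x+y=\min_{0<\lambda<1}\max\{\frac x\lambda,\frac y{1-\lambda}\}$. The lower bound is a fooling-set argument.

*Proof of Theorem 1.5.*

**Size $s=\lceil1/\varepsilon\rceil$ suffices.** For $\ell\in[s]$, set
$$\lambda_\ell=\frac\ell{s+1},\qquad A^{(\ell)}=\frac A{\lambda_\ell},\qquad B^{(\ell)}=\frac B{1-\lambda_\ell}.$$
Let $x=A[i]$ and $y=B[j]$. If one of them is infinite, there is nothing to prove. Otherwise $x+y$ is a convex combination of $x/\lambda_\ell$ and $y/(1-\lambda_\ell)$, so their maximum is at least $x+y$.

With $p=x/(x+y)$, the maximum is at most $(1+\varepsilon)(x+y)$ exactly when
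$$\frac p{1+\varepsilon}\le\lambda_\ell\le\frac{p+\varepsilon}{1+\varepsilon}.$$
This closed interval lies in $(0,1)$ and has length $\frac\varepsilon{1+\varepsilon}\ge\frac1{s+1}$. So it contains some $\lambda_\ell$.

**Size $n$ suffices.** For $\ell\in[n]$, let $A^{(\ell)}$ equal $A[\ell]$ at position $\ell$ and $\infty$ elsewhere. Let $B^{(\ell)}[j]=A[\ell]+B[j]$.

**Lower bound.** Let $t=\min\{n,\lceil1/\varepsilon\rceil\}$, so that $\varepsilon(t-1)<1$. Choose $M$ so large that $S=2+(t-1)M$ satisfies $\varepsilon S<M$. For $i\in[t]$, set
$$A[i]=1+(i-1)M,\qquad B[i]=1+(t-i)M,$$
and choose the other entries arbitrarily.

For each $i\in[t]$ we have $A[i]+B[i]=S$. So there is an index $\ell$ with $A^{(\ell)}[i],B^{(\ell)}[i]\le(1+\varepsilon)S$. If the same $\ell$ served two positions $i<j$, we would get
$$\max\{A^{(\ell)}[j],B^{(\ell)}[i]\}\le(1+\varepsilon)S<S+M\le A[j]+B[i],$$
which a covering does not allow. Hence the size is at least $t$. ∎
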